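# Computational Robust Fuzzy Extractors Below Half Entropy, from Pairings and Hard-to-Refute Formulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** A post-application robust extractor lets two parties who share a weak $n$-bit secret agree on a key with one message, which an adversary may modify even after seeing the key. Against unbounded adversaries this requires min-entropy $m>n/2$. Constructions for general sources with smaller $m$ have used a random oracle, a trusted reference string, or assumptions that are themselves statements about weak sources.

We construct such extractors against polynomial-size adversaries. For any constant $\gamma>0$, they output $m-n^\gamma$ pseudorandom bits from every source of min-entropy $m$. The source and the adversary may depend arbitrarily on the entire description of the scheme. Our first construction is nonuniform, and assumes Decision Linear (DLIN) and $\mathrm{coNP}\not\subseteq\text{i.o.-}\mathrm{NP/poly}$. Our second is uniform. It assumes subexponential DLIN, subexponentially secure post-quantum commitments, derandomization of AM, and a quantitative form of the conjecture that there is no optimal proof system. Both tolerate errors, at a further cost in entropy, in any efficiently computable metric with an efficient deterministic sketch.

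The proofs use the adversary's code. We show that no polynomial-size black-box reduction to a true game-based assumption exists when $m\le n/2-\omega(\log n)$.

## 1 Introduction

Suppose that Dana keeps an encrypted archive on a server she does not trust. Her only secret is an $n$-bit string $w$ of min-entropy $m$, such as a long passphrase or a biometric reading. She runs $\mathsf{Gen}(w)$ to obtain a key $R$ and a helper string $P$, and leaves $P$ on the server. Later she fetches it and recovers $R=\mathsf{Rep}(w,P)$.

Dana needs $R$ to look uniform given $P$. She also needs $\mathsf{Rep}$ to reject any $P'\ne P$ that the server produces, even if her use of $R$ has revealed it in the meantime. A pair $(\mathsf{Gen},\mathsf{Rep})$ with these properties is an extractor with *post-application robustness*. It is *fuzzy* if it still works when her second reading of $w$ contains errors.

Dana's secret may well have entropy far below half its length, and she may have nobody to trust with generating public parameters. We ask whether she can be protected anyway.

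**Prior Work.** Without set-up or assumptions, Dodis, Katz, Reyzin and Smith [DKRS06] extract about $(2m-n)/3$ bits with post-application robustness. Kanukurthi and Reyzin [KR08] improve this to about $m-n/2$. Nothing can be extracted against an unbounded adversary when $m<n/2$ [KR08, DW09].

Lower entropy can be handled with a random oracle [BDK+05], or with a public random string independent of the source [CDF+08]. Feng and Tang [FT21] obtain computational security for efficiently samplable sources that may depend on a trusted reference string.

The closest result to ours is that of Apon, Cachet, Fuller, Hall and Liu [ACF+22], who gave the first robust fuzzy extractors below $n/2$ without set-up. They build on nonmalleable point obfuscation [BMZ19]. Its assumptions assert that certain group elements look random whenever a secret exponent has enough entropy, so security for arbitrary weak secrets is already part of what is assumed. To our knowledge, no construction without set-up was known from assumptions that do not mention weak sources.

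**Our Results.** All our constructions have pseudorandom keys and are robust against polynomial-size circuits. They work for every source of the given min-entropy, samplable or not.

- Theorem 1 extracts $m-n^\gamma$ bits assuming DLIN and the worst-case assumption $\mathrm{coNP}\not\subseteq\text{i.o.-}\mathrm{NP/poly}$. The scheme is nonuniform: it contains a fixed list of formulas, which we prove to exist. The adversary may preprocess this list without any time limit.
- Theorem 2 achieves the same length with uniform algorithms. It needs subexponential cryptographic assumptions, derandomization of AM, and a proof-complexity conjecture.
- Theorem 3 shows that, for $m\le n/2-\omega(\log n)$, no scheme has a polynomial-size black-box reduction to a true game-based assumption. It also shows that the key of a secure scheme cannot be statistically uniform there.
- Theorem 4 adds error tolerance to Theorems 1 and 2. For $t$ binary Hamming errors, the key length is $m-2t\lceil\log(n+1)\rceil-n^\gamma$.

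These are feasibility results, and we make no claim of practical efficiency.

Our starting idea is due to Ilango [Ila25]. A witness-indistinguishable proof of "$x$ is true or $\psi$ is satisfiable" is sound when $\psi$ is unsatisfiable, and can be simulated when $\psi$ is satisfiable [FLS99]. A verifiable attack on its secrecy is therefore a refutation of $\psi$, and cannot exist if $\psi$ is hard to refute. Ilango and Lombardi [IL26] use the worst-case assumption of Theorem 1, together with obfuscation, to overcome other barriers.

Two difficulties arise in our setting. First, an attack includes a source, which may have no short description. We verify instead that the adversary succeeds on many individual secrets. Second, robustness requires simulating the honest party's proofs while the forger's remain sound. For this we construct formulas that are hard to refute independently of one another (Lemma 4) and, in the uniform case, suitable tagged commitments (Lemma 7).

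## 2 Preliminaries

**Notation.** The length $n$ of the secret is also the security parameter. The parameters $m,\ell,t\le n$ are integers computable in time $\mathrm{poly}(n)$. Logarithms are binary, and $U_\ell$ is uniform on $\{0,1\}^\ell$. An *$m$-source* is a distribution on $\{0,1\}^n$ with no probability exceeding $2^{-m}$. A *$(t,m)$-pair* $(W,W')$ consists of an $m$-source $W$ and a variable $W'$ that is always within distance $t$ of $W$.

Circuits may toss coins. Two distributions are *$q$-indistinguishable* if no circuit of size $q$ distinguishes them with advantage above $1/q$. Ordinary security means that this holds for every polynomial $q$ and all large $n$. *Subexponential* security with parameter $\lambda$ means that it holds for $q=2^{\lambda^\alpha}$, for some constant $\alpha>0$ and all large $\lambda$.

**Robust Fuzzy Extractors.** We use the definition in [KR08], with bounded adversaries.

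**Definition 1.** A *computational robust $(m,\ell,t)$-fuzzy extractor* consists of polynomial-size circuits $\mathsf{Gen}$ and $\mathsf{Rep}$, with $\mathsf{Rep}$ deterministic. For every polynomial $u$, all large $n$, every $(t,m)$-pair $(W,W')$, and $(R,P)\leftarrow\mathsf{Gen}(W)$, we require the following.

1. *Correctness:* $\mathsf{Rep}(W',P)=R$ always.
2. *Extraction:* $(R,P)$ and $(U_\ell,P)$ are $u(n)$-indistinguishable.
3. *Post-application robustness:* a circuit of size $u(n)$, given $(R,P)$, outputs $P'\ne P$ with $\mathsf{Rep}(W',P')\ne\bot$ with probability at most $1/u(n)$.

The scheme is *uniform* if $\mathsf{Gen}$ and $\mathsf{Rep}$ are polynomial-time algorithms. When $t=0$ we call it a computational robust $(m,\ell)$-extractor. ◇

**Hashing.** Let $\{h_i\}$ be a universal hash family from $n$ bits to $\ell$ bits.

**Lemma 1** (Leftover Hash Lemma [DORS08]). *Let $W$ be uniform on a set $B$, and let $g$ take at most $2^z$ values. For a uniform seed $i$, the statistical distance between $(h_i(W),i,g(W))$ and $(U_\ell,i,g(W))$ is at most $\frac12\sqrt{2^{\ell+z}/|B|}$.*

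**Cryptographic Tools.** DLIN [BBS04] is assumed against nonuniform circuits, in prime-order bilinear groups whose descriptions and elements can be verified, as in [GOS12]. It gives the following three tools. They are subexponentially secure if DLIN is.

1. *Lossy functions* [PW08, FGK+13]. A key $e$ describes a polynomial-time function $f_e$ on $\{0,1\}^n$. For every choice of coins $\rho$, the key $e=\mathsf{Inj}(\rho)$ describes an injective function. A random such key is indistinguishable from a *lossy* key, for which $f_e$ has at most $2^\mu$ values. For any constant $\gamma>0$ one can take $\mu\le n^\gamma/2$.
2. *Noninteractive witness-indistinguishable proofs* (NIWIs) for NP, with no set-up [GOS12]. They have perfect completeness and perfect soundness. Proofs of one statement made with two different witnesses are indistinguishable.
3. *Strong one-time signatures* with perfect correctness. Given the verification key and one signature on a chosen message, it is infeasible to produce a different valid message–signature pair. We write $\kappa$ for the length of a verification key.

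Concretely, $e=g^M$ and $f_e(w)=g^{Mw}$ in a group of order $p$. The matrix $M$ is invertible or has rank two, so $\mu=\lceil2\log p\rceil$. If sampling fails, $\mathsf{Inj}$ outputs a key for the identity function. Under subexponential DLIN, $\mu=\log^{O(1)}n$ suffices for ordinary security.

**Complexity Assumptions.** An *explicit bound* is an integer function $S(n)=n^{\omega(1)}$ computable in time $\mathrm{poly}(n)$. A *refutation system* is a polynomial-time verifier that accepts some string, of any length, for a Boolean formula exactly when that formula is unsatisfiable.

- **(H1)** For every constant $d$ and all large $n$, no nondeterministic circuit of size $n^d$ accepts exactly the unsatisfiable $n$-bit formulas. This is what we mean by $\mathrm{coNP}\not\subseteq\text{i.o.-}\mathrm{NP/poly}$.
- **(H2)** Every promise problem in AM is solved by a language in NP. This holds if E requires nondeterministic circuits of size $2^{\Omega(n)}$ at all large lengths [MV05].
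- **(H3)** For every refutation system there are an explicit bound $S$ and a polynomial-time algorithm mapping $1^n$ to an unsatisfiable formula that, for all large $n$, has no refutation of length at most $S(n)$.

Theorem 1 uses (H1), and Theorem 2 uses (H2) and (H3). If (H3) asked only that refutation lengths not be polynomially bounded, it would be the conjecture that no optimal proof system exists [KP89]. Ilango [Ila25] uses the version for all large $n$. We additionally ask for an explicit rate, however slow.

**Verifying That a Game Is Often Won.** Goldwasser and Sipser [GS86] put the following promise problem in AM. Given a nondeterministic circuit, a positive integer $Z$ in binary, and $1^q$, accept if the circuit accepts at least $Z$ inputs, and reject if it accepts at most $(1-1/q)Z$. Like every AM problem, it is solved by a language in NP/poly.

A *game* is a deterministic circuit $G(w,w',r,\xi)$, some of whose inputs may be empty. Its value at $w$ is
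$$p_G(w)=\max_{w'}\ \Pr_r\,[\exists\xi:\ G(w,w',r,\xi)=1].$$
The input $w'$ will be needed only in Section 5.

**Lemma 2.** *There is a language $\mathsf{Win}\in\mathrm{NP/poly}$ of tuples $(G,\beta,Z,1^v)$, where $\beta\in\{0,\frac12\}$ and $Z\ge1$, with the following properties. Under (H2) it can be taken in NP.*

*(a) If at least $Z$ strings $w$ have $p_G(w)\ge\beta+2/v$, then the tuple is in $\mathsf{Win}$.*

*(b) If the tuple is in $\mathsf{Win}$, then more than $Z/2$ strings $w$ have $p_G(w)>\beta+1/v$.*

*Proof.* Apply the Goldwasser–Sipser language, with $q=v+2$, to the set of winning $r$. This gives a polynomial-size nondeterministic circuit on inputs $(w,w')$. It accepts when the winning probability is at least $\beta+2/v$, and rejects when it is at most $\beta+1/v$. Let this circuit guess $w'$. Then apply the language again, with threshold $Z$ and $q=2$, to the set of $w$ it accepts. ∎

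## 3 The New Robust Extractor

This section treats $t=0$. Errors are handled in Section 5.

**Starting point: a helper string that only one secret opens.** Let $\mathsf{Gen}$ publish an injective key $e$, the value $y=f_e(w)$ and a seed $i$, and output $R=h_i(w)$. Then $R$ is pseudorandom, because a lossy $e$ would reveal only $\mu$ bits about $w$. This way of hiding weak secrets goes back to [BFO08].

If $\mathsf{Rep}$ checks that $f_{e'}(w)=y'$, a forgery with an injective $e'$ is accepted by only one secret. But the forger can choose a noninjective $e'$, so keys must carry certificates of injectivity. The security proof must then fake the certificates of $\mathsf{Gen}$ without allowing the forger to fake its own. We therefore use many kinds of certificates and, as in [DDN00], let a verification key select which kinds are required.

**Construction.** The *slots* are the pairs in $[\kappa]\times\{0,1\}$, together with a slot $0$ that is used only in the analysis. There are $T=2\kappa+1$ slots. A verification key selects the set $J(vk)=\{(j,vk_j):j\in[\kappa]\}$.

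The scheme is parameterized by a string $\Psi$ of polynomial length. It uses polynomial-time algorithms $\mathsf{Prove}_\Psi(a,\rho)$ and $\mathsf{Ver}_\Psi(a,e,\pi)$, which produce and check a certificate for $e=\mathsf{Inj}(\rho)$ in slot $a$. Honest certificates are always accepted. We specify these algorithms in Sections 3.2 and 3.3.

$\mathsf{Gen}(w)$:

1. Choose signature keys $(vk,sk)$, coins $\rho$ and a seed $i$. Set $e=\mathsf{Inj}(\rho)$.
2. For each $a\in J(vk)$, compute $\pi_a\leftarrow\mathsf{Prove}_\Psi(a,\rho)$. Let $\pi$ be the list of these certificates.
3. Set $y=f_e(w)$, and let $\sigma$ be a signature on $(e,\pi,i,y)$.
4. Output $R=h_i(w)$ and $P=(vk,e,\pi,i,y,\sigma)$.

$\mathsf{Rep}(w,P'=(vk',e',\pi',i',y',\sigma'))$:

1. Check $\sigma'$ under $vk'$, and check $\mathsf{Ver}_\Psi(a,e',\pi'_a)$ for every $a\in J(vk')$.
2. Check that $f_{e'}(w)=y'$.
3. Output $h_{i'}(w)$ if all checks pass, and $\bot$ otherwise.

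**Theorem 1.** *Assume DLIN and (H1). For every constant $\gamma>0$ and all $m,\ell$ with $1\le\ell\le m-n^\gamma$, there is a nonuniform computational robust $(m,\ell)$-extractor. If DLIN is subexponentially hard, $n^\gamma$ can be replaced by a fixed power of $\log n$.*

Correctness of the construction is immediate. An accepted $P'\ne P$ with $vk'=vk$ is a signature forgery. This has negligible probability for every source, since a reduction can hardwire $\Psi$ and the best $w$.

It remains to exclude the following for every polynomial $u$. A *$u$-attack on $\Psi$* is an $m$-source together with a circuit of size at most $u$ that either

- distinguishes $(R,P)$ from $(U_\ell,P)$ with advantage above $1/u$, or
- given $(R,P)$, outputs an accepted $P'$ with $vk'\ne vk$ with probability above $1/u$.

### 3.1 Turning an Attack into a Refutation

Each way of making certificates will come with an NP predicate of $(\Psi,a,e,\pi)$, which says that $\pi$ is *well formed* for $(a,e)$. Call $\Psi$ *admissible* if every certificate accepted by $\mathsf{Ver}_\Psi$ is well formed.

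**Definition 2.** The string $\Psi$ is *$q$-lossy outside slot $a$* if there is a predicate $X(e,\pi)$, not necessarily efficient, with two properties.

- **(L1)** If $\pi$ is well formed for $(a,e)$, then $X(e,\pi)=1$. If $X(e,\pi)=1$, then $f_e$ is injective.
- **(L2)** Let $J$ be any set of slots with $a\notin J$. An honest key with honest certificates for the slots in $J$ is $q$-indistinguishable from some distribution $D_J$ in which $f_e$ always has at most $2^\mu$ values. This holds even for circuits that call $X$ once. ◇

The strings $\Psi$ that we finally use will not be lossy. The next lemma shows that an attack would give a short proof of this fact.

**Lemma 3.** *Suppose $\ell\le m-\mu-\log^2n$. There are a polynomial $q$ and a language $\mathsf{Att}\in\mathrm{NP/poly}$, which is in NP under (H2), such that the following hold for all large $n$, all $\Psi$ and all $u\le n^{\log\log n}$.*

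*(a) If $\Psi$ is admissible and has a $u$-attack, then $(1^n,\Psi,a,1^u)\in\mathsf{Att}$ for some slot $a$.*

*(b) If $\Psi$ is $q(n,u)$-lossy outside $a$, then $(1^n,\Psi,a,1^u)\notin\mathsf{Att}$.*

*Proof.* Given $\Psi$ and a circuit $A$, define one game for each slot. Every game starts by running $(R,P)\leftarrow\mathsf{Gen}(w)$, and $r$ contains all coins, including those of $A$.

- In $G_0$, a random bit determines whether $A$ receives $(R,P)$ or $(U_\ell,P)$. The game is won if $A$ outputs that bit. Set $\beta_0=\frac12$.
- In $G_a$ for $a\ne0$, let $P'=A(R,P)$. The game is won if $a\in J(vk')\setminus J(vk)$, the certificate $\pi'_a$ is well formed for $(a,e')$, and $f_{e'}(w)=y'$. The input $\xi$ is the witness of well-formedness. Set $\beta_a=0$.

Write $p_a$ for the value of $G_a$, and let $v=8\kappa u$ and $Z=\lceil2^m/v\rceil$. Put $(1^n,\Psi,a,1^u)$ in $\mathsf{Att}$ if $(G_a,\beta_a,Z,1^v)\in\mathsf{Win}$ for some $A$ of size at most $u+1$. Since $A$ can be guessed, $\mathsf{Att}$ has the claimed complexity.

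For (a), let $W$ be the source of the attack. A distinguisher, negated if necessary, gives $\mathbb E\,p_0(W)\ge\frac12+\frac1{2u}$. An accepted forgery with $vk'\ne vk$ wins at least one of the other $2\kappa$ games, by admissibility. In either case some slot $a$ satisfies
$$\mathbb E\,p_a(W)\ge\beta_a+\frac1{2\kappa u}=\beta_a+\frac4v.$$
Hence $p_a(W)\ge\beta_a+2/v$ with probability at least $2/v$. As $W$ is an $m$-source, at least $Z$ strings satisfy this inequality, and Lemma 2(a) applies.

For (b), fix $A$ and let $\mathsf{Bad}=\{w:p_a(w)>\beta_a+1/v\}$. By Lemma 2(b), it suffices to show that $|\mathsf{Bad}|\le Z/2$. We may assume that $\mathsf{Bad}$ is nonempty.

Modify $G_a$ in two steps. First replace the test of well-formedness, if there is one, by $X$. By (L1) this cannot lower the winning probability. Next, whenever $a\notin J(vk)$, draw $(e,\pi)$ from $D_{J(vk)}$. When $a\in J(vk)$ the game is lost anyway.

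With $w$ and $(vk,sk)$ fixed, the rest of the game is a circuit of size $\mathrm{poly}(n,u)$ that reads $(e,\pi)$ and calls $X$ at most once. Choose $q(n,u)$ larger than this size and than $2v$. By (L2), every $w\in\mathsf{Bad}$ wins the modified game with probability above $\beta_a+1/(2v)$. Note that $(vk,sk,e,\pi)$ is chosen independently of $w$.

**Extraction ($a=0$).** Draw $w$ uniformly from $\mathsf{Bad}$, and fix $(vk,sk,e,\pi)$ and the signing coins. Now $P$ is a function of $(i,y)$, and $y$ has at most $2^\mu$ possible values. By Lemma 1, the winning probability is at most
$$\tfrac12+\tfrac14\sqrt{2^{\ell+\mu}/|\mathsf{Bad}|}.$$
Therefore $|\mathsf{Bad}|\le v^22^{\ell+\mu}$.

**Post-Application Robustness ($a\ne0$).** Fix all random choices of the modified game, with $a\notin J(vk)$. The output $P'$ then depends on $w$ only through $(y,R)$, so it has at most $2^{\mu+\ell}$ possible values. If $P'$ wins, then $f_{e'}$ is injective by (L1), and only one $w$ satisfies $f_{e'}(w)=y'$. So at most $2^{\mu+\ell}$ strings win. Averaging over the random choices gives $|\mathsf{Bad}|/(2v)\le2^{\mu+\ell}$.

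In both cases $|\mathsf{Bad}|\le v^22^{m-\log^2n}$. This is at most $Z/2$, because $2v^3\le2^{\log^2n}$ for large $n$. ∎

### 3.2 Choosing the Formulas

We want unsatisfiable formulas $\psi_1,\dots,\psi_T$ such that, for each $a$, one cannot rule out that $\psi_a$ is the only unsatisfiable one. Worst-case hardness is enough for this. The covering step in the proof is in the style of [FS11].

**Lemma 4.** *Assume (H1), and let $2\le T\le\mathrm{poly}(n)$. For each $n$, let $C_1,\dots,C_T$ be nondeterministic circuits of size $\mathrm{poly}(n)$ that take $T$-tuples of $n$-bit formulas. Suppose that, for all large $n$, each $C_a$ rejects every tuple whose $a$th formula is its only unsatisfiable one. Then, for all large $n$, some tuple of unsatisfiable formulas is rejected by every $C_a$.*

*Proof.* Suppose the conclusion fails at a large length $n$. Let $Y$ be any nonempty set of unsatisfiable $n$-bit formulas. We construct a polynomial-size nondeterministic circuit that accepts at least a $1/T^2$ fraction of $Y$ and no satisfiable formula.

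Draw $\psi_1,\dots,\psi_T$ independently and uniformly from $Y$. Some $C_a$ accepts with probability at least $1/T$. Renumber the coordinates so that $a=1$. Let $E_j$ be the event that there exist *satisfiable* formulas $\phi_{j+1},\dots,\phi_T$ such that $C_1$ accepts
$$(\psi_1,\dots,\psi_j,\phi_{j+1},\dots,\phi_T).$$
The event $E_1$ never occurs, by hypothesis, while $\Pr[E_T]\ge1/T$. Hence $\Pr[E_j\setminus E_{j-1}]\ge1/T^2$ for some $j\ge2$. Fix $\psi_1,\dots,\psi_{j-1}$ so that $E_{j-1}$ fails and $E_j$ holds for at least a $1/T^2$ fraction of the choices of $\psi_j$.

On input $\psi$, the new circuit guesses $\phi_{j+1},\dots,\phi_T$ and satisfying assignments for them. It checks the assignments and runs $C_1$ with $\psi$ in position $j$. It accepts the required fraction of $Y$. It accepts no satisfiable $\psi$, since that would make $E_{j-1}$ true.

Now start with the set of all unsatisfiable $n$-bit formulas, and repeatedly remove those accepted by such a circuit. Nothing remains after $nT^2$ rounds, because $(1-1/T^2)^{nT^2}<2^{-n}$. The disjunction of these circuits has polynomial size and accepts exactly the unsatisfiable $n$-bit formulas. By (H1) this is possible for only finitely many $n$. ∎

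*Proof of Theorem 1.* Choose the lossy function so that $\ell\le m-\mu-\log^2n$ for large $n$. By Section 2, this is possible under either set of parameters in the theorem.

Let $\Psi$ contain one $n$-bit formula $\psi_a$ for each slot. A certificate for $e$ in slot $a$ is a NIWI proof of the statement

> $e$ is in the range of $\mathsf{Inj}$, or $\psi_a$ is satisfiable.

The honest prover uses the witness $\rho$. Define a certificate to be well formed if it is accepted, so that every $\Psi$ is admissible.

Suppose that $\psi_a$ is the only unsatisfiable formula in $\Psi$, and let $X$ be the verifier for slot $a$. Perfect soundness gives (L1). For (L2), switch the proofs for the slots in $J$, one at a time, to use satisfying assignments as witnesses. The coins $\rho$ are then no longer needed, and we can replace $e$ by a lossy key. Since $X$ is efficient, each step is indistinguishable.

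Consequently, for each polynomial $q'$ and all large $n$, every such $\Psi$ is $q'(n)$-lossy outside $a$. Otherwise we could hardwire violating tuples and their satisfying assignments at infinitely many lengths, and break one of the two primitives.

Fix a constant $d$, and let $C_a$ test whether $(1^n,\Psi,a,1^{n^d})\in\mathsf{Att}$. By Lemma 3(b), these circuits satisfy the hypothesis of Lemma 4. So for all large $n$ some $\Psi$ is rejected by all of them. By Lemma 3(a), this $\Psi$ has no $n^d$-attack.

Finally, for each $n$ take the largest integer $d\le n$ for which some $\Psi$ has no $n^d$-attack, and use that $\Psi$. This $d$ tends to infinity with $n$, so the resulting scheme has no polynomial attack at large lengths. ∎

### 3.3 Making the Construction Uniform

The tuple in Lemma 4 is not explicit. Assumption (H3) gives explicit hard formulas, but does not say that they are independent. We therefore separate the slots using commitments.

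**Theorem 2.** *Assume (H2), (H3) and subexponential DLIN. Assume also a perfectly binding noninteractive bit commitment that is subexponentially hiding against quantum circuits. Then, for every constant $\gamma>0$ and all $m,\ell$ with $1\le\ell\le m-n^\gamma$, there is a uniform computational robust $(m,\ell)$-extractor.*

Such a commitment follows from subexponential quantum hardness of learning with errors [GHKW17]. The scheme is classical, and quantum circuits appear only in one reduction. We make the assumptions of Theorem 2 throughout this subsection.

The first lemma is the argument of [Ila25], in the form we need. Let $K$ be a set of triples $(1^n,\psi,1^u)$ with $|\psi|\le n$. Say that $K$ *avoids* a sequence $F_n$ of sets of formulas if, for some explicit bound $S$ and all large $n$, it contains no triple with $\psi\in F_n$ and $u\le S(n)$.

**Lemma 5.** *If $K\in\mathrm{NP}$ avoids the satisfiable formulas, then it avoids some polynomial-time computable sequence of unsatisfiable formulas $\psi_n$, with $|\psi_n|\le n$ for large $n$.*

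*Proof.* Suppose the hypothesis holds with bound $S$ for $n\ge n_0$. Define a refutation of $\psi$ to be either its all-false truth table, or a triple $(1^n,\psi,1^u)\in K$ with $n\ge n_0$ and $u\le S(n)$, together with its NP witness. This is a refutation system. Refutations of the second kind have length at most $(n+u)^d$ for a constant $d$.

Let $\phi_n$ and $S'$ be given by (H3), with $|\phi_n|\le n^b$ for a constant $b$ and large $n$. Set $\psi_n=\phi_{\lfloor n^{1/b}\rfloor}$. For large $n$, the triple $(1^n,\psi_n,1^u)$ is outside $K$ whenever
$$u\le\min\bigl\{S(n),\ \lfloor S'(\lfloor n^{1/b}\rfloor)^{1/d}\rfloor-n\bigr\}.$$
The right side is an explicit bound. ∎

**Definition 3.** An *$N$-tag commitment*, for messages of length $|\rho|$, consists of a probabilistic polynomial-time algorithm $\mathsf{Com}(\tau,x)$, for $\tau\in[N]$, and a function $\mathsf{val}(\tau,c)$ with circuits of size $2^{n^{o(1)}}$. We require the following.

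1. $\mathsf{val}(\tau,\mathsf{Com}(\tau,x))=x$ always.
2. For some explicit bound $S$, all large $n$, all $\tau\ne\tau'$ and all $x_0,x_1$, the distributions $\mathsf{Com}(\tau,x_0)$ and $\mathsf{Com}(\tau,x_1)$ are $S(n)$-indistinguishable by circuits that call $\mathsf{val}(\tau',\cdot)$ once. ◇

The construction for few tags is due to Kalai and Khurana [KK19]. We include the argument to establish exactly these properties.

**Lemma 6.** *There is an $N$-tag commitment for any polynomial-time computable $N=O(\log\log\log n)$.*

*Proof.* We use two perfectly binding bit commitments. The first is the assumed post-quantum one. The second is linear encryption [BBS04] of the bit under a fresh public key, which is included in the commitment. Give malformed strings the value $0$. The value function of the second scheme is computable in quantum polynomial time with exponentially small error, by taking discrete logarithms [Sho97].

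Choose $\alpha\in(0,1)$ so that, at parameter $\lambda$, both value functions have classical circuits of size $2^{\lambda^{1/\alpha}}$, and commitments to $0$ and $1$ are $2^{\lambda^\alpha}$-indistinguishable in both schemes. For the first scheme, the latter holds against quantum circuits.

Let $d=\lceil3/\alpha^2\rceil$, and define *level $j$* to have parameter $\lambda_j=\lceil\log n\rceil^{d^j}$. Then $\log\lambda_{2N}=(\log\log n)^{O(1)}$, so $\lambda_{2N}=n^{o(1)}$. Put $z=\lambda_{j-1}^{1/\alpha}\ge\log n$. Levels below $j$ can be opened in size $2^z$, while level $j$ is $2^{z^3}$-indistinguishable.

To commit to $x$ under tag $\tau$, split it randomly as $x=x^{(1)}\oplus x^{(2)}$. Commit to the bits of $x^{(1)}$ with the first scheme at level $\tau$. Commit to the bits of $x^{(2)}$ with the second scheme at level $2N+1-\tau$. The function $\mathsf{val}$ opens both shares and adds them.

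If $\tau'<\tau$, a quantum circuit computes $\mathsf{val}(\tau',\cdot)$ by opening a level below $\tau$ and taking discrete logarithms. The share $x^{(1)}$ stays hidden from it. If $\tau'>\tau$, both levels used by $\tau'$ are below $2N+1-\tau$. A classical circuit opens them, and $x^{(2)}$ stays hidden.

In each case the other share is independent of $x$. A hybrid argument over the bits of the hidden share gives property 2 with $S(n)=n^{\lfloor\log\log n\rfloor}$. ∎

The next step follows the usual pattern of tag amplification [DDN00, BL18], which commits under several tags and proves consistency. We use Lemma 5 in place of a zero-knowledge proof.

**Lemma 7.** *Let $\nu=O(\log n)$ be polynomial-time computable. If there is a $2\nu$-tag commitment, then there is a $2^\nu$-tag commitment.*

*Proof.* Identify the old tags with $[\nu]\times\{0,1\}$, and let $\psi$ be a formula of length at most $n$. To commit to $x$ under $\tau\in\{0,1\}^\nu$, output $c_j\leftarrow\mathsf{Com}((j,\tau_j),x)$ for every $j$, with a NIWI proof of the statement

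> $c_1,\dots,c_\nu$ are commitments to one common message under these tags, or $\psi$ is satisfiable.

The new value function returns $\bot$ if the proof is rejected, and $\mathsf{val}((1,\tau_1),c_1)$ otherwise. Property 1 and the size bound are clear.

For tags $\tau\ne\tau'$, messages $x_0,x_1$ and a one-call circuit $A$, define a game $G$ with $w$ and $w'$ empty. It gives $A$ a commitment to $x_b$ under $\tau$, for a random bit $b$, and is won if $A$ outputs $b$. The query of $A$ is answered by $\bot$ if its proof is rejected for tag $\tau'$. Otherwise $\xi$ must open all components $c'_j$ of the query to one message, and that message is the answer. If $\xi$ does not do so, the game is lost.

Put $(1^n,\psi,1^u)$ in $K$ if $(G,\frac12,1,1^{4u})\in\mathsf{Win}$ for some such $\tau,\tau',x_0,x_1$ and some $A$ of size at most $u+1$. Then $K\in\mathrm{NP}$.

Suppose $\psi$ is satisfiable, and choose $j$ with $\tau_j\ne\tau'_j$. Answer an accepted query by $\mathsf{val}((j,\tau'_j),c'_j)$ instead. This agrees with the old answer whenever a suitable $\xi$ exists, so it cannot lower the winning probability.

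Next, make the honest proof with a satisfying assignment as witness. The NIWI is subexponentially secure and $\mathsf{val}$ has size $2^{n^{o(1)}}$. So for $u\le n^{\log\log n}$, this changes the winning probability by at most $2^{-n^{\Omega(1)}}$.

The $\nu$ components can now be switched from $x_0$ to $x_1$ one at a time, since none has the tag $(j,\tau'_j)$. Let $S$ be the old explicit bound. Provided also that $u+\mathrm{poly}(n)\le S(n)$, the value of $G$ is at most
$$\tfrac12+\nu/S(n)+2^{-n^{\Omega(1)}}.$$
This is at most $\frac12+\frac1{4u}$ for all $u$ up to an explicit bound. By Lemma 2(b), $K$ avoids the satisfiable formulas.

Now use the unsatisfiable formulas $\psi_n$ from Lemma 5. By perfect soundness, every accepted query has a common opening, so $G$ is exactly the distinguishing experiment of Definition 3. An advantage above $1/u$ in size $u$ would put $(1^n,\psi_n,1^u)$ in $K$, by Lemma 2(a). This proves property 2. ∎

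*Proof of Theorem 2.* Lemma 6 and three applications of Lemma 7 give a commitment with one tag for each of the $T=\mathrm{poly}(n)$ slots. It runs in polynomial time because the number of applications is constant. Use a subexponentially secure lossy function with $\mu\le n^\gamma/2$.

Let $\Psi$ be a single formula $\psi$ of length at most $n$. A certificate for $e=\mathsf{Inj}(\rho)$ in slot $a$ consists of $c\leftarrow\mathsf{Com}(a,\rho)$ and a NIWI proof of the statement

> $c$ is a commitment under tag $a$ to some $\rho$ with $\mathsf{Inj}(\rho)=e$, or $\psi$ is satisfiable.

The certificate is well formed if the first alternative is true. Every unsatisfiable $\psi$ is then admissible.

Suppose $\psi$ is satisfiable, and fix a slot $a$. Let $X$ test whether $\mathsf{val}(a,c)\ne\bot$ and $\mathsf{Inj}(\mathsf{val}(a,c))=e$. This satisfies (L1). For (L2), make three changes to the honest distribution.

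1. Switch all the proofs to use a satisfying assignment. This is indistinguishable because $X$ has size $2^{n^{o(1)}}$.
2. Replace the commitments, one at a time, by commitments to the all-zero message. This is indistinguishable by Definition 3, because none has tag $a$.
3. Replace $e$ by a lossy key. The coins $\rho$ are no longer used elsewhere, and again $X$ has size $2^{n^{o(1)}}$.

So, for some explicit bound $S$ and all large $n$, every satisfiable $\psi$ is $S(n)$-lossy outside every slot. By Lemma 3(b), the NP language
$$K=\{(1^n,\psi,1^u):(1^n,\psi,a,1^u)\in\mathsf{Att}\text{ for some }a\}$$
avoids the satisfiable formulas. Lemma 5 gives a polynomial-time sequence of unsatisfiable formulas $\psi_n$ that $K$ avoids. By Lemma 3(a), these have no polynomial attack at large lengths. ∎

## 4 Comparison with Earlier Constructions

### 4.1 Set-Up and Assumptions

The table compares the errorless versions of the constructions.

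| Construction | Set-up | Sources | Assumptions |
|---|---|---|---|
| [DKRS06, KR08] | none | $m>n/2$ | none |
| [CDF+08] | random string | low entropy, independent of the string | none |
| [FT21] | trusted string | low entropy, samplable given the string | standard cryptographic ones |
| [ACF+22] | none | low entropy | hardness for weak exponents |
| Theorem 1 | none, but nonuniform | all with $m>n^\gamma$ | DLIN, (H1) |
| Theorem 2 | none | all with $m>n^\gamma$ | subexponential ones, (H2), (H3) |

The list $\Psi$ in Theorem 1 has a stronger guarantee than a reference string. If one hardwires a reference string into an earlier scheme, the source can be chosen against it, and a nonuniform adversary can hold any trapdoor it has. Theorem 1 allows both kinds of dependence. The barrier below also applies to nonuniform schemes, so advice alone does not get around it.

### 4.2 Why a Black-Box Reduction Cannot Work

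A *game-based assumption* consists of an interactive challenger, of any complexity, and a threshold $\beta$. It asserts that no polynomial-size circuit family wins with probability nonnegligibly above $\beta$. This includes all falsifiable assumptions.

A *breaker* at length $n$ is an injection $F:\{0,1\}^m\to\{0,1\}^n$ together with a function $A$. On the source $F(U_m)$, the function $A$ must distinguish with advantage at least $1/4$ or forge with probability at least $1/4$. A *black-box reduction* consists of a polynomial $p$ and polynomial-size oracle circuits, one family for each kind of break. For all large $n$, given any breaker $(F,A)$ at length $n$ as its oracle, the appropriate circuit must win with probability at least $\beta+1/p(n)$.

The following proof makes the attack of Dodis and Wichs [DW09] simulatable, in the sense of Wichs [Wic13].

**Theorem 3.** *Let $\ell\ge1$ and $m\le n/2-\omega(\log n)$. Let $(\mathsf{Gen},\mathsf{Rep})$ be any polynomial-size scheme with deterministic $\mathsf{Rep}$ that is correct for $t=0$.*

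*(a) If the scheme has a black-box reduction to a game-based assumption, then that assumption is false.*

*(b) If the scheme satisfies Definition 1, then for all large $n$ there is an $m$-source on which $(R,P)$ has statistical distance at least $1/4$ from $(U_\ell,P)$.*

*Proof.* Let $V_P=\{w:\mathsf{Rep}(w,P)\ne\bot\}$, and let $Q$ bound the number of queries of the reduction. There are two cases at each length.

*Case 1: some $P^*$ has $|V_{P^*}|\ge2^{m+1}$.* Choose a set $V\subseteq V_{P^*}$ of $2^m$ strings on which $\mathsf{Rep}(\cdot,P^*)$ has the same first bit $b$. Let the source be uniform on $V$. If $\Pr[P=P^*]\le1/2$, then outputting $P^*$ forges with probability at least $1/2$. Otherwise, testing whether $P=P^*$ and $R$ begins with $b$ distinguishes with advantage at least $1/4$.

Either way we have an efficient $A$, and $(F,A)$ is a breaker for every bijection $F$ onto $V$. A random such $F$ is simulated perfectly by answering new queries from a random list of $\min(Q,2^m)$ distinct elements of $V$. Hardwiring the best list gives a polynomial-size circuit that wins with probability at least $\beta+1/p(n)$.

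*Case 2: every $P$ has $|V_P|<2^{m+1}$.* Choose a random injection $F$. Let $A_F(R,P)=1$ exactly when $\mathsf{Rep}(F(x),P)=R$ for some $x$.

Conditioned on any set of values of $F$, each remaining value is uniform among at least $2^{n-1}$ strings. So, for any given $P$, the probability that some remaining value lies in $V_P$ is at most $\eta=2^{2m-n+2}$, which is negligible.

The test $A_F$ always accepts $(R,P)\leftarrow\mathsf{Gen}(F(x))$. It accepts $(U_\ell,P)$ only if $U_\ell=R$ or another value of $F$ lies in $V_P$. By Markov's inequality, $(F,A_F)$ is therefore a breaker except with probability $4\eta$.

To simulate it, answer new queries to $F$ from a random list of distinct strings. Answer queries to $A_F$ using only the values of $F$ revealed so far. Each such answer is wrong with probability at most $\eta$. Hardwiring the best list gives a polynomial-size circuit that wins with probability at least $\beta+1/p(n)-(Q+4)\eta$.

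This proves (a). For (b), the efficient attack excludes Case 1 at all large lengths, and Case 2 provides the required source. ∎

## 5 Tolerating Errors

Let $\mathsf{dis}$ be a polynomial-time computable metric on $\{0,1\}^n$. A *deterministic sketch* for $t$ errors [DORS08] is a pair of deterministic polynomial-time algorithms such that $\mathsf{SS}(w)$ has $k$ bits and $\mathsf{SRec}(w',\mathsf{SS}(w))=w$ whenever $\mathsf{dis}(w,w')\le t$. Let $L$ be a polynomial-time computable bound on the number of strings that have the same sketch and lie in one ball of radius $2t$.

By modifying the sketch, the adversary can change the string that $\mathsf{Rep}$ recovers. The constructions in [DKRS06, KR08] control this change using linearity. We do not need linearity, because a forgery determines the recovered string, and that string is close to $w$.

**Construction.**

$\mathsf{Gen}(w)$:

1. Compute $s=\mathsf{SS}(w)$.
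2. Proceed as in Section 3, including $s$ in $P$ and in the signed message.

$\mathsf{Rep}(w',P')$:

1. Compute $w^*=\mathsf{SRec}(w',s')$. Output $\bot$ if this fails or if $\mathsf{dis}(w^*,w')>t$.
2. Proceed as in Section 3, with $w^*$ in place of $w$.

**Theorem 4.** *Let $\gamma>0$ be a constant, let the sketch be as above, and suppose that*
$$1\le\ell\le m-k-\log L-n^\gamma.$$
*Under the assumptions of Theorem 1 there is a nonuniform computational robust $(m,\ell,t)$-fuzzy extractor. Under the assumptions of Theorem 2 there is a uniform one.*

*Proof.* Correctness follows from that of the sketch. The signature again excludes forgeries with $vk'=vk$; the reduction now hardwires the best pair $(w,w')$.

Define $u$-attacks with $(t,m)$-pairs in place of sources. The proofs of Theorems 1 and 2 use $\mathsf{Gen}$ and $\mathsf{Rep}$ only through Lemma 3. It therefore suffices to prove that lemma for the new scheme when $\ell\le m-k-\log L-\mu-\log^2n$.

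Define $G_0$ as before, with the new $\mathsf{Gen}$. For $a\ne0$, the game $G_a$ now uses its input $w'$ to compute $w^*=\mathsf{SRec}(w',s')$. The condition $f_{e'}(w)=y'$ is replaced by
$$\mathsf{dis}(w,w')\le t,\qquad\mathsf{dis}(w^*,w')\le t,\qquad f_{e'}(w^*)=y'.$$
Keep $v$, $Z$ and the definition of $\mathsf{Att}$. Part (a) follows as before, since the maximum over $w'$ is at least the average over $W'$ conditioned on $W=w$.

For part (b), fix a maximizing $w'$ for each $w\in\mathsf{Bad}$, and make the same two modifications to the game. Each $w\in\mathsf{Bad}$ again wins with probability above $\beta_a+1/(2v)$.

**Extraction.** With the same choices fixed as before, $P$ is a function of $(i,s,y)$. The pair $(s,y)$ has at most $2^{k+\mu}$ values, so Lemma 1 gives $|\mathsf{Bad}|\le v^22^{\ell+k+\mu}$.

**Post-Application Robustness.** Fix all random choices, with $a\notin J(vk)$, and fix one of the at most $2^{k+\mu+\ell}$ values of $(s,y,R)$. This determines $P'$. If $P'$ wins, then $f_{e'}$ is injective, so $P'$ determines $w^*$. Every winning $w$ with this value of $(s,y,R)$ has sketch $s$ and lies within distance $2t$ of $w^*$. There are at most $L$ such strings. Averaging gives $|\mathsf{Bad}|\le2vL\,2^{k+\mu+\ell}$.

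In both cases $|\mathsf{Bad}|\le v^22^{m-\log^2n}\le Z/2$. ∎

If the sketch corrects $2t$ errors, then $L=1$, because two strings with the same sketch in one ball of radius $2t$ would both be recovered from its center. For the binary Hamming metric, a shortened BCH code gives such a sketch with $k\le2t\lceil\log(n+1)\rceil$. This yields the key length stated in the introduction.
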